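# Why Quantization Error Grows with Data: A Scaling Law for Quantization-Aware Training in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models trained with low-bit weights lose more to quantization when they see more data, and less when they are larger. Risk bounds that treat each rounding as fresh unbiased noise do not cover the algorithm behind this observation. That algorithm rounds to the nearest level, so its errors persist and act back on training. We analyze it in high-dimensional linear regression, at a fixed step size and a fixed grid spacing $\Delta$.

For an arbitrary optimizer, we express the leading part of the risk gap between quantized and full-precision training through the full-precision run alone. For SGD with $N$ samples, $d$ weights and spectrum $j^{-a}$, we prove that the gap is $(C+o(1))\,\Delta\,N^{1/(2a)}d^{-1/2}$ when $d\gg N^{4+1/a}$, with an explicit $C>0$. This whole term comes from the feedback of past rounding errors on later ones. For the stationary diffusion approximation with weight decay, we prove non-asymptotic bounds for every covariance. They give the same law at long horizons, including $N\ge d$, where further training raises the risk itself.

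## 1 Introduction

Quantization-aware training (QAT) evaluates gradients at rounded weights and accumulates them in full-precision master weights. Empirical scaling laws describe what this costs (Kumar et al., 2024; Chen et al., 2025). For 4-bit weights, Chen et al. (2025) fit the loss gap to full-precision training by a multiple of $(\text{tokens})^{0.16}/(\text{parameters})^{0.36}$. The gap therefore widens with data.

Motivated by such laws, Zhang, Su and Zou (2025) bounded the excess risk of quantized SGD in linear regression. They assume that every rounding is conditionally unbiased, and they evaluate the averaged master weights. The resulting cost of weight quantization shrinks with the sample size. Practical QAT rounds deterministically and deploys the rounded weights. This leaves a question: *does that algorithm have a gap that grows with data, and if so, why and how fast?*

There is a good reason to expect no growth. A rounding error that persists is seen by the gradient, and the other weights move to cancel it. We show that this cancellation does occur, and that a second effect outweighs it.

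**Our setting.** We observe $y_t=\langle x_t,w^*\rangle+\sigma\xi_t$ for $t=0,\dots,N-1$, with $x_t\in\mathbb R^d$. The excess risk is $\mathcal E(w)=\frac12\|w-w^*\|_H^2$, where $H$ is the feature covariance. Let $\mathcal Q$ round each coordinate to the nearest multiple of $\Delta$. The basic algorithm is

$$
q_t=\mathcal Q(w_t),\qquad w_{t+1}=w_t+\gamma\,x_t\big(y_t-\langle x_t,q_t\rangle\big).\tag{QAT}
$$

The master weights start at a uniform point $\theta\in(-\Delta/2,\Delta/2)^d$, so the initial model is $q_0=0$. Let $u_t$ be full-precision SGD started at $0$. We study the quantization gap

$$
\delta_N=\mathbb E\,\mathcal E(q_N)-\mathbb E\,\mathcal E(u_N).
$$

**Our contributions.**

- We give a formula for $\delta_N$, with an explicit remainder, for any optimizer that sees the labels through its residuals (Theorem 4.1). This allows schedules, minibatches, momentum and adaptive preconditioning.
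- For the stationary diffusion approximation with weight decay, we prove an exact identity and upper and lower bounds on the gap, for every covariance and dimension (Theorem 4.2).
- Under a polynomial-decay spectrum, we prove $\delta_N\sim C\Delta N^{1/(2a)}d^{-1/2}$ for (QAT) in high dimension, at every stable step size (Theorem 4.3). The diffusion obeys the same law at long horizons until the gap saturates (Corollary 4.4).
- We show that QAT changes the cost of rounding after training only by a constant factor, and that this factor exceeds one at large step sizes (Corollary 4.5).

**Notations.** We write $\|v\|_A^2=v^\top Av$ and $\hat v=v/\|v\|$, and $|v|$ is the entrywise absolute value. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, $d$ and the time indices, and $f\sim g$ means $f/g\to1$. We set $e_t=u_t-w^*$.

## 2 Related Works

**Risk of quantized SGD.** Zhang, Su and Zou (2025) and Zhang et al. (2026) study unbiased additive and multiplicative errors. The closest earlier law is due to Wang and Mahoney (2026). They round the *features* stochastically and afresh at each step, and obtain gaps that can also grow with time and shrink with width. These analyses use second-moment recursions that rely on conditional unbiasedness. Under (QAT) the rounding error is a deterministic function of the past, so those recursions do not apply.

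**Straight-through training.** The update (QAT) goes back to Bengio et al. (2013) and Courbariaux et al. (2015). Its convergence and limiting behavior are studied by Li et al. (2017), Li, Ma and Cui (2026), and the preprint arXiv:2612.41547. Ichikawa et al. (2025) derive high-dimensional dynamics for isotropic data. Nagel et al. (2022) and Wenshøj et al. (2025) observed that master weights are drawn toward rounding thresholds, which is the effect we quantify. To our knowledge, no earlier work derives a law in both $N$ and $d$ for the gap of (QAT).

**Techniques.** Our SGD estimates use the operator method for least squares (Berthier et al., 2020; Zou et al., 2023), in the power-law setting of Lin et al. (2024). Three ideas come from the study of disordered systems:

- averaging a Girsanov density over the disorder (Ben Arous and Guionnet, 1995);
- statistical tilt symmetry (Schulz et al., 1988);
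- removing one coordinate at a time, as in the cavity method (Mézard et al., 1987).

## 3 Preliminary

### 3.1 Quantization operations

**Definition 3.1.** An *optimizer* is a sequence of measurable maps $\mathcal A_t$ from past features and residuals to $\mathbb R^d$, with $\mathcal A_0=0$. Its quantized run is

$$
v_t=\mathcal A_t(x_{<t},o_{<t}),\qquad q_t=\mathcal Q(\theta+v_t),\qquad o_t=y_t-\langle x_t,q_t\rangle .
$$

Its full-precision run is $u_t=\mathcal A_t(x_{<t},o'_{<t})$, with $o'_t=y_t-\langle x_t,u_t\rangle$.

Let $s(u)=\mathcal Q(\theta+u)-u$. For a fixed $u$, the vector $\mathcal Q(\theta+u)$ is a stochastic rounding of $u$, as in dithered quantization (Gray and Stockham, 1993). Hence the coordinates of $s(\cdot)$ are independent, centered and bounded by $\Delta$, and $s(0)=0$. Since $\theta+u'$ is uniform modulo $\Delta$,

$$
\mathbb E_\theta\big(s_i(u)-s_i(u')\big)^2=\nu(u_i-u'_i),\qquad 0\le\Delta|b|-\nu(b)\le b^2, \tag{3.1}
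$$

where $\nu(b)=\operatorname{dist}(b,\Delta\mathbb Z)\,\big(\Delta-\operatorname{dist}(b,\Delta\mathbb Z)\big)$. These facts do not apply to $s(v_t)$, because $v_t$ depends on $\theta$.

### 3.2 Data model

**Assumption 3.2 (Label noise).** We have $\sigma>0$, and the $\xi_t$ are i.i.d. $N(0,1)$. The three objects $(\xi_t)_t$, $\theta$ and $((x_t)_t,w^*,H)$ are independent.

**Assumption 3.3 (No dominant coordinate).** There is $\rho\in[1/d,1/N]$ such that, for every $p\ge2$ and all $t,i$,

$$
\|x_{t,i}\|_{L^p}\le C_pd^{-1/2},\quad \|H_{ii}\|_{L^p}\le C_pd^{-1},\quad \|u_{t,i}\|_{L^p}\le C_p\rho,\quad \|\mathcal E(u_N)\|_{L^p}\le C_p .
$$

Assumption 3.3 concerns only the full-precision run. The features need not be Gaussian or independent.

## 4 Main Theoretical Results

We give the general expansion in Section 4.1, treat long horizons in Section 4.2, and derive the scaling law in Section 4.3.

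### 4.1 Excess Risk Expansion

Let $D_{t,r}=\frac\Delta2\operatorname{diag}\big(|u_t|+|u_r|-|u_t-u_r|\big)$, and define

$$
\begin{aligned}
\mathrm{Lead}={}&\frac12\mathbb E\operatorname{tr}(HD_{N,N})-\frac1\sigma\sum_{r<N}\mathbb E\big[\xi_r\,e_N^\top HD_{N,r}x_r\big]\\
&+\frac1{2\sigma^2}\sum_{t,r<N}\mathbb E\big[\mathcal E(u_N)\,(\xi_t\xi_r-\mathbf 1_{t=r})\,x_t^\top D_{t,r}x_r\big].
\end{aligned}
$$

**Theorem 4.1 (General optimizer).** Under Assumptions 3.2 and 3.3, for every optimizer and every $b\ge2$,

$$
|\delta_N-\mathrm{Lead}|\lesssim (N\rho)^2+N^{3/2}\rho^{3/4}d^{-1/2}+(N\rho)^b\,\|\mathcal E(q_N)\|_{L^2}.
$$

The constant depends only on $b$, $\Delta$, $\sigma$ and $(C_p)$.

For example, fix $N$, let $\rho\asymp d^{-1/2}$, and suppose $\|\mathcal E(q_N)\|_{L^2}$ is at most polynomial in $d$. Then $\mathrm{Lead}=O(d^{-1/2})$ and the remainder is $O(d^{-7/8})$. The leading term is linear in $\Delta$, because a weight that moves by $\rho\ll\Delta$ jumps by $\Delta$ with probability about $\rho/\Delta$.

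### 4.2 Comparison with Full Precision at Every Horizon

Theorem 4.1 requires $N$ to be small relative to $d$. To reach long horizons we use the diffusion approximation of SGD (Mandt et al., 2017) with weight decay $\mu>0$. As in the correspondence between ridge regression and early stopping (Ali et al., 2019), $1/\mu$ plays the role of $\gamma N$. In this subsection $\theta$ is a random offset of the grid:

$$
\mathrm dv=-\big[H(q-w^*)+\mu v\big]\,\mathrm dt+\sqrt{2TH}\,\mathrm dW,\qquad q=\mathcal Q(\theta+v)-\theta. \tag{4.1}
$$

The temperature $T$ corresponds to $\gamma\sigma^2/2$. Put $K=H(H+\mu I)^{-1}$ and $\psi(b)=-\frac12\operatorname{dist}(b,\Delta\mathbb Z)^2$. The drift in (4.1) is $-H\nabla U$, where

$$
U(v)=\tfrac12\|v-Kw^*\|_{K^{-1}}^2+\sum_i\psi(\theta_i+v_i).
$$

The stationary law is therefore $\pi\propto e^{-U/T}$. Without quantization it is $N(Kw^*,TK)$. Let $\delta^{\mathrm{st}}$ be the difference between the two stationary risks, averaged over $\theta$.

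**Theorem 4.2 (Stationary gap).** For every $H\succ0$, every $w^*$, and all $\mu,T,\Delta>0$,

$$
\delta^{\mathrm{st}}=\frac12\sum_iH_{ii}\,\mathbb E_\theta\operatorname{Var}_\pi(q_i-v_i)+\frac12\mathbb E_\theta\big\|(I-K)\,\mathbb E_\pi[q-v]\big\|_H^2 .
$$

Moreover, with constants that depend only on an upper bound for $\Delta^2/T$,

$$
\mathcal G\lesssim\delta^{\mathrm{st}}\lesssim\mathcal G+\Delta^2\mu\operatorname{tr}K,\qquad \mathcal G=\Delta\sum_iH_{ii}\min\big\{\Delta,\sqrt{TK_{ii}}\big\}.
$$

Training filters the mean rounding error through $I-K$, which removes it in the learned directions. The fluctuating part of the error is paid in full. Each $K_{ii}$ increases with the horizon $1/\mu$, so $\mathcal G$ grows until it saturates.

### 4.3 Case Study on Polynomial-decay Spectra

**Assumption 4.1.** Fix $a>1$. Let $\Lambda=\operatorname{diag}(\lambda_j)$ with $\lambda_j=j^{-a}/\sum_{l\le d}l^{-a}$.

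1. The vectors $z_t$ are i.i.d. with $\|z_t\|=1$ and $\mathbb Ez_tz_t^\top=\Lambda$. Their law is invariant under sign changes of the coordinates.
2. For a constant $\beta$ and all $A\succeq0$, we have $\mathbb E[zz^\top Azz^\top]\preceq\beta\operatorname{tr}(\Lambda A)\Lambda$.
3. We have $x_t=Oz_t$ and $H=O\Lambda O^\top$, where $O$ is Haar orthogonal. The target is $w^*\sim N(0,I)$. The objects $O$, $w^*$ and $(z_t)_t$ are independent.

Independent random signs $\pm\sqrt{\lambda_j}$ satisfy the first two conditions with $\beta=3$. Random rotations are commonly applied before quantization (Chee et al., 2023).

For unit features, SGD is stable for $0<\gamma<2$. Set $\alpha=1/a$ and $T=\gamma\sigma^2/(2-\gamma)$. The effective dimension is

$$
k_n=\operatorname{tr}\big(I-(I-\gamma H)^n\big),\qquad k_N\sim\Gamma(1-\alpha)\big(\gamma N/\zeta(a)\big)^{\alpha}\quad(N\to\infty,\ d\ge N).
$$

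The constant in our law is built from

$$
\begin{gathered}
m(\tau)=2T(1-\tau)^\alpha+(1-T)\big[2(1+\tau)^\alpha-2^\alpha-(2\tau)^\alpha\big],\\
J=\int_0^1\alpha(1-\tau)^{\alpha-1}\big(m(\tau)^{-1/2}-m(0)^{-1/2}\big)\,\mathrm d\tau .
\end{gathered}
$$

**Theorem 4.3 (Scaling law for QAT).** Fix $\gamma\in(0,2)$ and $\sigma,\Delta>0$, and let Assumptions 3.2 and 4.1 hold. If $N\to\infty$ and $d/N^{4+1/a}\to\infty$, then (QAT) satisfies

$$
\boxed{\;\delta_N\sim\frac{TJ}{2-\gamma}\,\Delta\sqrt{\frac{k_N}{2\pi d}}\;}
$$

and $J\ge(\sqrt2-1)\,m(0)^{-1/2}>0$. In particular, $\delta_N\asymp N^{1/(2a)}d^{-1/2}$.

The proof splits $\mathrm{Lead}$ into two parts.

- The *direct* part is the cost of rounding errors evaluated along the full-precision path. Training cancels most of it. It is of lower order for every $a>1$, and for $a>3/2$ it is $O(d^{-1/2})$ uniformly in $N$.
- The *feedback* part arises because past rounding errors displace a weight and so change its later errors. It supplies the entire leading term.

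The constant has a simple reading. The noise floor of SGD is $T/2$, and $\gamma\,\partial_\gamma(T/2)=T/(2-\gamma)$. So $\delta_N$ equals, to first order, the rise in that floor when the step size is multiplied by $1+J\Delta\sqrt{k_N/(2\pi d)}$. Informally, master weights slowly collect near thresholds, and the same update then flips more of them.

**Corollary 4.4 (Long horizons).** Consider (4.1) with $\gamma,T,\Delta$ fixed, $\mu=1/(\gamma N)$ and $w^*\sim N(0,I)$. Let $H=O\Lambda O^\top$, where $O$ is a normalized Hadamard matrix. For all $N$ and $d$,

$$
\delta^{\mathrm{st}}\gtrsim\min\{1,\;N^{1/(2a)}d^{-1/2}\}.
$$

If $N\ge Cd^{a/(2a-1)}$ for a large constant $C$, then both $\delta^{\mathrm{st}}$ and $\mathbb E\,\mathcal E(q)-T/2$ are of exactly this order.

Thus, beyond the horizon $d^{a/(2a-1)}$, the quantized model moves away from the full-precision floor $T/2$. It continues to do so until $N\asymp d^a$.

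**Implications for rounding after training.** Let $\delta_N^{\mathrm{post}}=\mathbb E\,\mathcal E(\mathcal Q(\theta+u_N))-\mathbb E\,\mathcal E(u_N)$. This is the cost of training in full precision and rounding stochastically once.

**Corollary 4.5.** Under the conditions of Theorem 4.3,

$$
\frac{\delta_N}{\delta_N^{\mathrm{post}}}\longrightarrow\frac{TJ}{(2-\gamma)\sqrt{m(0)}}\in(0,\infty).
$$

For fixed $\sigma$, the limit tends to $0$ as $\gamma\to0$ and to $\infty$ as $\gamma\to2$. When $T=1$, it equals $1/(4-2\gamma)$ for every $a$.

## 5 Conclusion and Limitations

Round-to-nearest training of a linear model has a quantization gap that grows with data and shrinks with model size. The growth comes from the dependence between rounding errors and the trajectory.

The results have the following limits.

- The law for the discrete algorithm is proved only for $d\gg N^{4+1/a}$. The long-horizon results concern the stationary diffusion, and we do not prove that discrete SGD follows it.
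- The law is for the last iterate at a constant step size, with Gaussian label noise and only the weights quantized.
- Our exponents have the signs found by Chen et al. (2025). We make no claim about their values for language models, and we report no experiments.

**Future work.** We expect Theorem 4.3 to hold throughout $1\ll N\ll d^a$. It would also be useful to evaluate the formula of Theorem 4.1 for decaying step sizes and for Adam.

# Appendix

Appendix A proves Theorem 4.1 by a change of measure. Appendix B splits the leading term for SGD into direct and feedback errors, and Appendix C estimates both. Appendix D proves Theorem 4.3 and Corollary 4.5. Appendix E treats the diffusion and can be read on its own.

We use Gaussian integration by parts and two standard inequalities, valid for $p\ge2$.

- *Rosenthal.* Independent centered vectors in a Hilbert space satisfy $\mathbb E\|\sum X_i\|^p\lesssim_p(\sum\mathbb E\|X_i\|^2)^{p/2}+\sum\mathbb E\|X_i\|^p$.
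- *Burkholder.* Martingale differences satisfy $\|\sum X_t\|_{L^p}\lesssim_p\|(\sum X_t^2)^{1/2}\|_{L^p}$.

## A Initial Study

### A.1 A change of measure

Along the full-precision run, put

$$
s_t=s(u_t),\qquad Z_t=\langle x_t,s_t\rangle/\sigma,\qquad S=-\sum_{t<N}\xi_tZ_t,\qquad V=\sum_{t<N}Z_t^2 .
$$

**Lemma A.1.** For every measurable $f\ge0$, which may also depend on the features, $w^*$ and $H$,

$$
\mathbb Ef(\theta,v_0,\dots,v_N)=\mathbb E\big[f(\theta,u_0,\dots,u_N)\,e^{S-V/2}\big].
$$

*Proof.* Fix $\theta$, the features, $w^*$ and $H$. Both trajectories are the same function of their residual sequences. Given the same past residuals, the next residual has law $N(-\langle x_t,e_t\rangle,\sigma^2)$ in full precision. In the quantized run its mean is shifted by $-\sigma Z_t$. The ratio of these densities is $\exp(-\xi_tZ_t-Z_t^2/2)$. Multiply over $t$. ∎

On the right-hand side the trajectory is independent of $\theta$, so (3.1) applies.

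### A.2 Proof for Theorem 4.1

**Step 1: moments.** Given the data, $\mathbb E_\theta|s_{t,i}|^p\le\Delta^{p-1}|u_{t,i}|$ for $p\ge2$. Rosenthal's inequality and $\rho\ge1/d$ give

$$
\mathbb E|Z_t|^p\lesssim\mathbb E\Big(\sum_ix_{t,i}^2|u_{t,i}|\Big)^{p/2}+\sum_i\mathbb E|x_{t,i}|^p|u_{t,i}|\lesssim\rho^{p/2}+d^{1-p/2}\rho\lesssim\rho^{p/2}.
$$

The same bound holds for $\|s_N\|_H$, with $H_{ii}$ in place of $x_{t,i}^2$. Each $Z_t$ is independent of $\xi_t,\xi_{t+1},\dots$, so Burkholder's inequality applies to $S$. Hence

$$
R=|S|+\sqrt V+\|s_N\|_H
$$

satisfies $\|R\|_{L^p}\lesssim\sqrt{N\rho}$ for every $p$. In particular, $\mathbb P(V>1)\lesssim(N\rho)^{4b}$.

**Step 2: the event $V>1$.** Let $t^*$ be the first $t$ with $\sum_{r\le t}Z_r^2>1$, and set $t^*=N$ if there is none. Let $S^*,V^*$ be the sums restricted to $t<t^*$. The event $\{t<t^*\}$ is known before $\xi_t$ is drawn, and $V^*\le1$. Therefore $\mathbb Ee^{pS^*}\le e^{p^2/2}$ for every real $p$. By optional stopping and Cauchy–Schwarz,

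$$
\mathbb E\big[e^{S-V/2}\mathbf 1_{V>1}\big]=\mathbb E\big[e^{S^*-V^*/2}\mathbf 1_{t^*<N}\big]\lesssim(N\rho)^{2b}.
$$

Lemma A.1 gives $\mathbb E\,\mathcal E(q_N)=\mathbb E[\mathcal E(u_N+s_N)e^{S-V/2}]$. By Cauchy–Schwarz under the tilted measure, the event $V>1$ contributes $O\big((N\rho)^b\|\mathcal E(q_N)\|_{L^2}\big)$ to this expectation.

**Step 3: expansion.** Let $F(\tau)=\mathcal E(u_N+\tau s_N)e^{\tau S-\tau^2V/2}$, with Taylor coefficients $F_0,F_1,\dots$ at $0$. On $\{V\le1\}$, for $\tau\in[0,1]$,

$$
|F^{(4)}(\tau)|\lesssim(1+\mathcal E(u_N))(R^4+R^6)\,e^{|S^*|}.
$$

The right side has mean $O((N\rho)^2)$. Removing the indicator of $\{V\le1\}$ from the cubic Taylor polynomial also costs $O((N\rho)^2)$. It remains to compute $\mathbb EF_0,\dots,\mathbb EF_3$.

We have $F_0=\mathcal E(u_N)$. Given the data, $F_j$ is a homogeneous polynomial of degree $j$ in the rounding errors. These errors are centered and independent across coordinates. Hence $\mathbb EF_1=0$, and only monomials involving a single coordinate contribute to $\mathbb EF_3$.

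Let $R_i$ be $R$ computed from the errors of coordinate $i$ alone. Since $\mathbb E(x_{t,i}s_{t,i})^4$ and $\mathbb E(H_{ii}s_{N,i}^2)^2$ are $O(\rho/d^2)$, Burkholder's inequality gives $\|R_i\|_{L^4}\lesssim\sqrt{N/d}\,\rho^{1/4}$. Thus

$$
|\mathbb EF_3|\lesssim\sum_i\mathbb E\big[(1+\mathcal E(u_N))R_i^3\big]\lesssim N^{3/2}\rho^{3/4}d^{-1/2}.
$$

Finally,

$$
F_2=\tfrac12\|s_N\|_H^2+S\,e_N^\top Hs_N+\tfrac12\mathcal E(u_N)(S^2-V).
$$

By (3.1) and polarization, $\mathbb E_\theta s_ts_r^\top$ is diagonal, and its $i$-th entry differs from that of $D_{t,r}$ by $O(u_{t,i}^2+u_{r,i}^2)$. Using $(He_N)_i^2\le2H_{ii}\mathcal E(u_N)$ and Hölder's inequality, we get $\mathbb EF_2=\mathrm{Lead}+O((N\rho)^2)$. ∎

## B Decomposition of the Leading Term

In Appendices B–D we consider SGD under the assumptions of Theorem 4.3, with $d\ge N$.

### B.1 Averaging over the rotation

For a vector $y$, let $M(y)=\|y\|(I+\hat y\hat y^\top)$, with $M(0)=0$. A standard Gaussian vector $g\in\mathbb R^d$ satisfies $\mathbb E[gg^\top|\langle g,y\rangle|]=\sqrt{2/\pi}\,M(y)$. Each row of $O$ has the law of $\hat g$, so

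$$
\frac\Delta2\,\mathbb E_O\big[O^\top\operatorname{diag}(|Oy|)\,O\big]=\kappa_dM(y),\qquad \kappa_d=\frac{\Delta\,d}{\sqrt{2\pi}\;\mathbb E\|g\|^3}\sim\frac{\Delta}{\sqrt{2\pi d}} .
$$

Written in the eigenbasis of $H$, the full-precision run is independent of $O$. We work in that basis from now on, so $x_t=z_t$ and $H=\Lambda$. In $\mathrm{Lead}$, the matrix $D_{t,r}$ is then replaced by $\kappa_dC_{t,r}$, where

$$
C_{t,r}=M(u_t)+M(u_r)-M(u_t-u_r).
$$

Given the data, $C_{t,r}$ is the covariance of $\Xi_t=(2\pi)^{1/4}g\,W(\langle g,u_t\rangle)$. Here $W$ is a two-sided Brownian motion, and $g$, $W$ and the data are independent.

The map $M$ is Lipschitz. For $y\ne0$, the derivative of $b^\top M(y)x$ in direction $h$ is

$$
\Phi_y(b,x,h)=\langle\hat y,b\rangle\langle x,h\rangle+\langle\hat y,x\rangle\langle b,h\rangle+\langle\hat y,h\rangle\langle b,x\rangle-\langle\hat y,b\rangle\langle\hat y,x\rangle\langle\hat y,h\rangle .
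$$

### B.2 Direct and feedback errors

Define

$$
\Pi_{t,r}=(I-\gamma x_{t-1}x_{t-1}^\top)\cdots(I-\gamma x_rx_r^\top),\qquad h_{t,r}=\gamma\Pi_{t,r+1}x_r,
$$

$$
\mathcal SA=\mathbb E\big[(I-\gamma xx^\top)A(I-\gamma xx^\top)\big],\qquad H_n=\mathcal S^nH .
$$

Every $\Pi_{t,r}$ is a contraction, and $\partial u_t/\partial\xi_r=\sigma h_{t,r}$ for $r<t$. Set $A_0=H$ and, for $n\ge1$,

$$
A_n=-\gamma HH_{n-1}+\gamma^2\,\mathbb E[xx^\top H_{n-1}xx^\top].
$$

By sign symmetry, $H_n$ and $A_n$ are diagonal.

**Lemma B.1.** Let $Y_0=0$ and $Y_{t+1}=(I-\gamma x_tx_t^\top)Y_t+\Xi_{t+1}-\Xi_t$. Then $\mathrm{Lead}=\kappa_d(\mathrm{DirectErr}+\mathrm{FeedbackErr})$, where

$$
\mathrm{DirectErr}=\tfrac12\mathbb E\|Y_N\|_H^2,\qquad
\mathrm{FeedbackErr}=\sum_{r<t\le N}\mathbb E\,\big(\Phi_{u_t-u_r}-\Phi_{u_t}\big)(A_{N-t}e_t,\,x_r,\,h_{t,r}).
$$

*Proof.* Put $L_N=I$ and $L_t=-h_{N,t}x_t^\top$ for $t<N$. Then $Y_N=\sum_{t\le N}L_t\Xi_t$. Put also $b_t=L_t^\top He_N$.

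For $r\le t$, the matrix $C_{t,r}$ does not depend on $\xi_t$. Integrating by parts in $\xi_t$, twice when $r=t$, gives

$$
\frac{\mathrm{Lead}}{\kappa_d}=\frac12\sum_{t\le N}\mathbb E\operatorname{tr}(HL_tC_{t,t}L_t^\top)-\frac1\sigma\sum_{r<t\le N}\mathbb E\big[\xi_r\,b_t^\top C_{t,r}x_r\big].
$$

Now integrate by parts in $\xi_r$. Differentiating $b_t$ gives the terms $\mathbb E\operatorname{tr}(HL_tC_{t,r}L_r^\top)$, which together with the first sum form $\mathrm{DirectErr}$. Since $u_r$ does not depend on $\xi_r$, differentiating $C_{t,r}$ gives $\mathbb E(\Phi_{u_t-u_r}-\Phi_{u_t})(b_t,x_r,h_{t,r})$.

This last expression is linear in $b_t$, and its other arguments are determined before step $t$. We may therefore replace $b_t$ by its conditional mean, which is $\mathbb E[L_t^\top H\Pi_{N,t}]\,e_t=A_{N-t}e_t$. ∎

## C Analysis of the Two Errors

### C.1 Preliminary

Let $P=I-\gamma H$, $\gamma'=\gamma(2-\gamma)$ and $\epsilon_n=(n+1)^{(\alpha-1)/2}$. We have $|1-\gamma\lambda_j|\le1-\min\{\gamma,2-\gamma\}\lambda_j$. Comparing sums with integrals gives

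$$
\operatorname{tr}(H^l|P|^n)\lesssim(n+1)^{\alpha-l}\ \ (l=1,2),\qquad \|HP^n\|\lesssim\frac1{n+1},\qquad\sum_nH|P|^n\preceq CI. \tag{C.1}
$$

For $1\le n\le2d$, the same comparison gives $k_n\asymp n^\alpha$. As $n\to\infty$ in this range,

$$
k_n\sim\Gamma(1-\alpha)(\gamma n/\zeta(a))^\alpha,\qquad\gamma\operatorname{tr}(HP^{n-1})\sim\alpha k_n/n. \tag{C.2}
$$

Write $\Pi_n=\Pi_{n,0}$ and $E_n=\Pi_n-P^n$. Note that $\Pi_n^\top$ has the same law as $\Pi_n$.

**Lemma C.1 (SGD propagator).** Let $f_1(n)=\operatorname{tr}H_n$ and $f_2(n)=\operatorname{tr}(HH_n)$.

1. $f_1(n)\lesssim\epsilon_n^2$, $f_2(n)\lesssim\epsilon_n^2/(n+1)$, and $f_1(n)-f_1(n+1)=\gamma'f_2(n)$.
2. $\|H_n\|\lesssim1/(n+1)$, $\mathbb EE_nE_n^\top=\mathbb EE_n^\top E_n\preceq C\epsilon_n^2I$, and $\mathbb E\|E_n\|_F^2\lesssim(n+1)^{2\alpha-1}$.
3. For an independent feature $x$, $\|x^\top\Pi_nx\|_{L^2}\lesssim\epsilon_n^2$.
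4. For every $p$, $\|\operatorname{tr}(I-\Pi_n)-k_n\|_{L^p}\lesssim n^{\alpha/2}$.

*Proof.* (1) The operator $\mathcal S$ is self-adjoint for the Frobenius product. It is an average of self-adjoint operators with eigenvalues in $\{1,1-\gamma,(1-\gamma)^2\}$, so its spectrum lies in $[-|1-\gamma|,1]$. Since $\|x\|=1$, we have $(1-\mathcal S)I=\gamma'H$. Thus

$$
f_l(n)=\gamma'^{-l}\big\langle I,\mathcal S^n(1-\mathcal S)^lI\big\rangle,
$$

which gives the identity. On the spectrum, $|z|^n(1-z)^l\lesssim n^{-l}(1-z^n)$ for $n\ge1$. The two bounds follow from

$$
\langle I,(1-\mathcal S^n)I\rangle=\mathbb E\operatorname{tr}(I-\Pi_n\Pi_n^\top)\le2\,\mathbb E\operatorname{tr}(I-\Pi_n)=2k_n .
$$

(2) Write $\mathcal SA=PAP+\mathcal VA$, where $\mathcal VA=\gamma^2\mathbb E[(xx^\top-H)A(xx^\top-H)]$. For $A\succeq0$, we have $0\preceq\mathcal VA\preceq\gamma^2\beta\operatorname{tr}(HA)H$. Iterating,

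$$
\mathcal S^nA-P^nAP^n\preceq\gamma^2\beta\sum_{l<n}\operatorname{tr}(H\mathcal S^lA)\,HP^{2(n-1-l)} .
$$

Take $A=H$, and then $A=I$, for which the left side is $\mathbb EE_nE_n^\top$. Split the sum at $n/2$, and apply (1) and (C.1). For the Frobenius bound, take traces first.

(3) Factor $\Pi_n=\Pi''\Pi'$ into independent halves of lengths $n''$ and $n'$. Then $|x^\top\Pi_nx|\le\|\Pi''^\top x\|\,\|\Pi'x\|$. Condition on $x$ and use the fourth-moment assumption to get $\mathbb E(x^\top\Pi_nx)^2\le\beta f_1(n')f_1(n'')$.

(4) We have $\operatorname{tr}E_n=\gamma\sum_{l<n}\operatorname{tr}[P^{n-1-l}(H-x_lx_l^\top)\Pi_l]$, a sum of martingale differences. The square of the $l$-th difference is at most a constant times $\|P^{n-1-l}x_l\|^2+\mathbb E\|P^{n-1-l}x_l\|^2$. These variables are independent and bounded, and their total mean is $O(n^\alpha)$. Their sum is therefore $O(n^\alpha)$ in every $L^p$. Apply Burkholder's inequality. ∎

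Lemma C.1 and the identity $\operatorname{tr}A_n=-\gamma(1-\gamma)f_2(n-1)$, valid for $n\ge1$, give

$$
|(A_n)_{jj}|\lesssim\frac{\lambda_j}{n+1},\qquad|\operatorname{tr}A_n|\lesssim(n+1)^{\alpha-2},\qquad\sum_{l\le n}\operatorname{tr}A_l=\frac1{2-\gamma}+O(\epsilon_n^2). \tag{C.3}
$$

**Conditional covariances.** Given the features $X$, the process $(e_t)$ is centered Gaussian. The definition of $T$ gives $T(I-\gamma xx^\top)^2+\gamma^2\sigma^2xx^\top=TI$. By induction, for $r\le t$,

$$
\operatorname{Cov}(e_t,e_r\mid X)=T\Pi_{t,r}+(1-T)\Pi_t\Pi_r^\top . \tag{C.4}
$$

The conditional covariance of $u_t-u_r$ is therefore

$$
\Sigma_{t,r}=T(2I-\Pi_{t,r}-\Pi_{t,r}^\top)+(1-T)(\Pi_t-\Pi_r)(\Pi_t-\Pi_r)^\top . \tag{C.5}
$$

Let $m_{t,r}=\operatorname{tr}\Sigma_{t,r}$. Separating the contributions of $w^*$ and the label noise gives $\Sigma_{t,r}=\Sigma'+T\Sigma''$, with $\Sigma',\Sigma''\succeq0$ and $\Sigma'+\Sigma''=2I-\Pi_{t,r}-\Pi_{t,r}^\top$. Hence

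$$
\|\Sigma_{t,r}\|\lesssim1,\qquad 2\min\{1,T\}\le\frac{m_{t,r}}{\operatorname{tr}(I-\Pi_{t,r})}\le2\max\{1,T\}\quad(r<t). \tag{C.6}
$$

Also $\|P^t-P^r\|_F^2=2k_{t+r}-k_{2t}-k_{2r}$. Combining this with (C.2) and Lemma C.1(2) and (4), we obtain

$$
m_{t,r}/k_t\to m(\tau)\ \text{ in probability, as } t\to\infty\text{ and }r/t\to\tau\in[0,1). \tag{C.7}
$$

### C.2 Bounding the Direct Error

**Lemma C.2.** $\mathrm{DirectErr}\lesssim\sum_{\ell=1}^N\ell^{3\alpha/2-2}=o(N^{\alpha/2})$.

*Proof.* Let $\bar Y_0=0$ and $\bar Y_{t+1}=P\bar Y_t+\Xi_{t+1}-\Xi_t$. Summation by parts gives

$$
\bar Y_t=P^t\Xi_t+\sum_{\ell=1}^t\gamma HP^{\ell-1}(\Xi_t-\Xi_{t-\ell}).
$$

By (C.6), each coordinate of $\Xi_t-\Xi_{t-\ell}$ has second moment at most $4\,\mathbb E\|u_t-u_{t-\ell}\|\lesssim\ell^{\alpha/2}$. In each coordinate, the coefficients above have bounded absolute sum. Cauchy–Schwarz and (C.1) give

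$$
\bar a_t:=\mathbb E\|\bar Y_t\|_H^2\lesssim t^{\alpha/2}\operatorname{tr}(H|P|^t)+\sum_{\ell\le t}\ell^{\alpha/2}\operatorname{tr}(H^2|P|^{\ell-1})\lesssim\sum_{\ell\le t}\ell^{3\alpha/2-2}.
$$

The difference $\tilde Y=Y-\bar Y$ satisfies $\tilde Y_{t+1}=P\tilde Y_t+\gamma(H-x_tx_t^\top)Y_t$, and $x_t$ is independent of $(Y_t,\tilde Y_t)$. Put $\tilde a_t=\mathbb E\|\tilde Y_t\|_H^2$. For any $\varepsilon>0$, we have $YY^\top\preceq(1+\varepsilon)\tilde Y\tilde Y^\top+(1+\varepsilon^{-1})\bar Y\bar Y^\top$. Therefore

$$
\mathbb E\tilde Y_{t+1}\tilde Y_{t+1}^\top\preceq\mathcal S\big(\mathbb E\tilde Y_t\tilde Y_t^\top\big)+\gamma^2\beta\big[\varepsilon\tilde a_t+(1+\varepsilon^{-1})\bar a_t\big]H .
$$

Iterating gives $\tilde a_t\le\gamma^2\beta\sum_{l<t}f_2(t-1-l)\,[\varepsilon\tilde a_l+(1+\varepsilon^{-1})\bar a_l]$. Since $\sum_nf_2(n)\le1/\gamma'$, the choice $\varepsilon=\gamma'/(2\gamma^2\beta)$ yields $\max_{t\le N}\tilde a_t\lesssim\max_{t\le N}\bar a_t$. ∎

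### C.3 Computing the Feedback Error

Fix $r<t$ and $r'\in\{r,0\}$. Abbreviate

$$
\ell=t-r,\quad x=x_r,\quad h=h_{t,r},\quad y=u_t-u_{r'},\quad\Sigma=\Sigma_{t,r'},\quad\mathsf m=m_{t,r'} .
$$

By (C.6) and Lemma C.1(4), for a small constant $c_0>0$ the event $\Omega=\{\mathsf m\ge c_0\ell^\alpha\}$ has probability $1-O(\ell^{-10})$. Define

$$
W_{t,r}^{r'}=\mathbb E\big[\langle x,h\rangle\,\mathsf m^{-1/2}\,\mathbf 1_\Omega\big].
$$

Let $\phi_j$ be the standard basis vectors, and put $\eta=\min\{\alpha,1-\alpha\}/4$.

**Lemma C.3.**

$$
\sum_j\lambda_j\Big|\mathbb E\big[\langle\phi_j,e_t\rangle\,\Phi_y(\phi_j,x,h)\big]-TW_{t,r}^{r'}\Big|\lesssim\ell^{-\alpha/2-\eta}\,\epsilon_\ell(\epsilon_\ell+\epsilon_r).
$$

*Proof.* Let $\phi=\phi_j$ with probability $\lambda_j$, independently of everything else. Then $\phi$ is a unit vector with $\mathbb E\phi\phi^\top=H$. Since $|\Phi_y(\phi,x,h)|\le4\|h\|\le8$, bounded values of $\ell$ and the event $\Omega^c$ satisfy the claimed bound. Assume that $\ell$ is large, and condition on $\phi$ and on $X\in\Omega$.

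**Step 1: the Gaussian integral.** We have $\mathbb Ee^{-z\|y\|^2}\le(1+2z\|\Sigma\|)^{-\mathsf m/(2\|\Sigma\|)}$ for $z\ge0$. So the negative moments of $\|y\|^2$ are at most those of a scaled chi-square variable with $\mathsf m/\|\Sigma\|$ degrees of freedom. With Jensen's inequality this gives, for each fixed $p$,

$$
\mathbb E\|y\|^{-p}\lesssim\mathsf m^{-p/2},\qquad\mathbb E\|y\|^{-1}=\mathsf m^{-1/2}\big(1+O(1/\mathsf m)\big).
$$

Let $c=\operatorname{Cov}(y,\langle\phi,e_t\rangle)$, which is a bounded vector. Write $[p,p']=\langle p,p'\rangle-\langle p,\hat y\rangle\langle p',\hat y\rangle$. Integration by parts gives

$$
\mathbb E\big[\langle\phi,e_t\rangle\Phi_y(\phi,x,h)\big]=\mathbb E\,\frac{[\phi,c][x,h]+[\phi,x][c,h]+[\phi,h][c,x]}{\|y\|}.
$$

Expand the brackets. Each term containing $\hat y$ is of one of two kinds.

- It has a factor $\langle h,p\rangle$ with $p\in\{\phi,x,c\}$. Its mean is then $O(\mathsf m^{-3/2}|\langle h,p\rangle|)$.
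- It is a bounded multiple of $\langle y,h\rangle\,\varpi(y)\,\|y\|^{-n}$, where $n\in\{3,5\}$ and $\varpi$ is a product of forms $\langle y,p\rangle$ with $p\in\{\phi,x,c\}$.

To terms of the second kind, apply $\lceil a\rceil$ times the identity

$$
\mathbb E\frac{\langle y,h\rangle\varpi}{\|y\|^n}=\mathbb E\frac{\partial_{\Sigma h}\varpi}{\|y\|^n}-n\,\mathbb E\frac{\langle y,\Sigma h\rangle\varpi}{\|y\|^{n+2}} .
$$

Since $\mathsf m^{-\lceil a\rceil}\lesssim1/\ell$, the conditional expectation equals

$$
\frac{\langle\phi,c\rangle\langle x,h\rangle+\langle\phi,x\rangle\langle c,h\rangle+\langle\phi,h\rangle\langle c,x\rangle}{\sqrt{\mathsf m}}+O\big(\mathsf m^{-3/2}\mathcal R\big), \tag{C.8}
$$

where $\mathcal R=\ell^{-1}+\sum_{l=0}^{\lceil a\rceil}\sum_{p\in\{\phi,x,c\}}|\langle\Sigma^lh,p\rangle|$.

**Step 2: the three products.** We now average over $X$ and $\phi$. By (C.4),

$$
\operatorname{Cov}(e_t,y\mid X)=TI-T\Pi_{t,r'}+(1-T)\Pi_t(\Pi_t-\Pi_{r'})^\top . \tag{C.9}
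$$

Thus $\|c-T\phi\|\lesssim\|\Pi_{t,r}^\top\phi\|$. Lemma C.1 gives

$$
\|h\|_{L^2}+\|c-T\phi\|_{L^2}\lesssim\epsilon_\ell,\qquad\|\langle x,h\rangle\|_{L^2}\lesssim\epsilon_\ell^2,\qquad\|\langle\phi,h\rangle\|_{L^2}\lesssim\epsilon_\ell\,\ell^{-1/2}.
$$

So the first product in (C.8) differs from $T\langle x,h\rangle$ by $O(\epsilon_\ell^3)$ in $L^1$. The third product is $O(\epsilon_\ell\ell^{-1/2})$ in $L^1$.

For the second product, let $n=\lfloor\ell/2\rfloor$, $\Pi=\Pi_{t,t-n}$ and $h'=h_{t-n,r}$, so that $h=\Pi h'$. The matrix (C.9) has the form $TI+\Pi B_1+\Pi B_2\Pi^\top$. Here $B_1,B_2$ are bounded, and $(B_1,B_2,h')$ is independent of $(\Pi,\phi)$. Hence

$$
\langle c,h\rangle=T\langle\phi,h\rangle+\big\langle\Pi^\top\phi,\;B_1\Pi h'+B_2\Pi^\top\Pi h'\big\rangle .
$$

By Lemma C.1(2), the second argument differs from $h''=B_1P^nh'+B_2P^{2n}h'$ by $O(\epsilon_\ell^2)$ in $L^2$. Moreover, $\|\Pi^\top\phi\|_{L^2}\lesssim\epsilon_\ell$, and

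$$
\mathbb E\langle\Pi^\top\phi,h''\rangle^2=\mathbb E\,h''^\top H_nh''\lesssim\epsilon_\ell^2/\ell .
$$

Therefore $\mathbb E|\langle c,h\rangle|\lesssim\epsilon_\ell^3+\epsilon_\ell\ell^{-1/2}$.

**Step 3: the remainder.** Let $\omega=2T$ if $r'=r$, and $\omega=1+T$ otherwise. For $p\in\{\phi,x\}$, formula (C.5) gives

$$
\|(\Sigma-\omega I)p\|\lesssim\|\Pi_{t,r}p\|+\|\Pi_{t,r+1}^\top p\|+\|\Pi_rp\|+\|\Pi_r^\top p\| .
$$

Note that $\Pi_{t,r}x=(1-\gamma)\Pi_{t,r+1}x$. After this substitution each matrix is independent of the vector it acts on, so the right side is $O(\epsilon_\ell+\epsilon_r)$ in $L^2$. Now use

$$
|\langle\Sigma^lh,p\rangle|\lesssim|\langle h,p\rangle|+\|h\|\,\|(\Sigma-\omega I)p\|,
$$

and handle $p=c$ by writing $c=T\phi+(c-T\phi)$. This gives $\mathbb E\mathcal R\lesssim\epsilon_\ell(\epsilon_\ell+\epsilon_r)$.

Since $\mathsf m\gtrsim\ell^\alpha$ on $\Omega$, the total error is at most a constant times

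$$
\ell^{-\alpha/2}\big(\epsilon_\ell^3+\epsilon_\ell\ell^{-1/2}\big)+\ell^{-3\alpha/2}\epsilon_\ell(\epsilon_\ell+\epsilon_r),
$$

which proves the claim. ∎

**Lemma C.4.** $\mathrm{FeedbackErr}/\sqrt{k_N}\to TJ/(2-\gamma)$.

*Proof.* Summed over $r<t$, the bound in Lemma C.3 is $O(t^{\alpha/2-\eta})$. Expand the diagonal matrix $A_{N-t}$ in the basis $\phi_j$ and use the first bound in (C.3). This gives

$$
\mathrm{FeedbackErr}=T\sum_{t\le N}\operatorname{tr}(A_{N-t})\,G_t+O\big(N^{\alpha/2-\eta}\log N\big),\qquad G_t=\sum_{r<t}\big(W_{t,r}^r-W_{t,r}^0\big).
$$

By Lemma C.1(3), $|W_{t,r}^{r'}|\lesssim\ell^{\alpha/2-1}$, so $|G_t|\lesssim t^{\alpha/2}$.

Let $t\to\infty$ with $r/t\to\tau\in(0,1)$. The variable $\sqrt{k_t/\mathsf m}\,\mathbf 1_\Omega$ is bounded. By (C.7), it converges in $L^2$ to $m(\tau)^{-1/2}$ when $r'=r$, and to $m(0)^{-1/2}$ when $r'=0$. The variable $t\langle x,h\rangle/k_t$ is bounded in $L^2$, and by (C.2) its mean tends to $\alpha(1-\tau)^{\alpha-1}$. Hence

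$$
\frac{t}{\sqrt{k_t}}\big(W_{t,r}^r-W_{t,r}^0\big)\to\alpha(1-\tau)^{\alpha-1}\big(m(\tau)^{-1/2}-m(0)^{-1/2}\big).
$$

The left side is $O((1-r/t)^{\alpha/2-1})$, so dominated convergence gives $G_t/\sqrt{k_t}\to J$. A second dominated convergence, over $n=N-t$ and using the last two bounds in (C.3), completes the proof. ∎

## D Deferred Proofs

### D.1 Proof for Theorem 4.3

We first check Assumption 3.3 in the original coordinates, with $\rho=N^{\alpha/2}d^{-1/2}$.

- A coordinate of $Oy$ has $L^p$ norm $O(\|y\|/\sqrt d)$. This gives the bounds on $x_{t,i}$ and $H_{ii}$.
- Conditional Gaussianity, (C.6) and Lemma C.1(4) show that $\|u_t\|$ is $O(N^{\alpha/2})$ in every $L^p$. This gives the bound on $u_{t,i}$.
- By (C.4) and $\operatorname{tr}H=1$, all moments of $\mathcal E(u_N)$ are bounded.

Since $I-\gamma x_tx_t^\top$ is a contraction, the quantized run satisfies

$$
\|q_N-w^*\|\le\|w^*\|+(2N+1)\Delta\sqrt d+2\sigma\sum_t|\xi_t| .
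$$

Hence $\|\mathcal E(q_N)\|_{L^2}\lesssim N^2d$.

The condition $d\gg N^{4+\alpha}$ implies $N^2\rho\to0$ and $N^{3/2}\rho^{-1/4}d^{-1/2}\to0$, and eventually $N\rho\le d^{-1/5}$. Theorem 4.1 with $b=20$ therefore gives $\delta_N=\mathrm{Lead}+o(\rho)$. By Lemmas B.1, C.2 and C.4,

$$
\delta_N=\kappa_d\sqrt{k_N}\,\Big(\frac{TJ}{2-\gamma}+o(1)\Big).
$$

It remains to bound $J$ from below. Let $B(\tau)=2(1+\tau)^\alpha-2^\alpha-(2\tau)^\alpha$, which is the limit of $\|P^t-P^r\|_F^2/k_t$. From $\|P^t-P^r\|_F\le\|P^{t-r}-I\|_F$ we get $0\le B(\tau)\le(1-\tau)^\alpha B(0)$. Since $m(0)=B(0)+2^\alpha T$,

$$
m(\tau)\le(1-\tau)^\alpha\big(B(0)+2T\big)\le2(1-\tau)^\alpha m(0).
$$

Integrating gives $J\ge(\sqrt2-1)m(0)^{-1/2}$. ∎

### D.2 Proof for Corollary 4.5

The iterate $u_N$ is independent of $\theta$. By (3.1) and Appendix B.1,

$$
\delta_N^{\mathrm{post}}=\kappa_d\,\mathbb E\operatorname{tr}\big(HM(u_N)\big)+O(\rho^2)=\kappa_d\big(\mathbb E\|u_N\|+O(\mathbb E\|u_N\|_H)\big)+O(\rho^2).
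$$

By (C.6), $\mathbb E\|u_N\|_H\lesssim1$ and $\operatorname{Var}(\|u_N\|^2\mid X)\lesssim m_{N,0}$. Together with (C.7) and $\mathbb E\|u_N\|^2\lesssim k_N$, this gives $\mathbb E\|u_N\|\sim\sqrt{m(0)k_N}$. The limit now follows from Theorem 4.3.

By (C.6) and (C.7), $m(\tau)\ge2\min\{1,T\}(1-\tau)^\alpha$. So $J\le\sqrt{2/\min\{1,T\}}$, and the limit is $O(\sqrt T)$ as $\gamma\to0$. As $\gamma\to2$, the limit is at least $(\sqrt2-1)T/((2-\gamma)m(0))$, which diverges. If $T=1$, then $m(\tau)=2(1-\tau)^\alpha$ and $J=1/\sqrt2$. ∎

## E Extension to Long Horizons

### E.1 Proof for Theorem 4.2

In this section $G=v-Kw^*$ and $s=q-v$. Shifting $\theta$ by $Kw^*$ preserves its law modulo $\Delta$, so we may write $s_i=\psi'(\theta_i+G_i)$. The measure $\pi$ is then $N(0,TK)$ tilted by $\exp(-\sum_i\psi(\theta_i+G_i)/T)$. Let $Z(\theta)$ be its normalizing constant, which is smooth and periodic.

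**Step 1: the identity.** First replace each copy of $\psi$ by a smooth periodic function, which may depend on the coordinate. A derivative in $\theta$ can be placed either on $\psi$ or, after a change of variables, on the Gaussian density. This gives

$$
\begin{aligned}
T\nabla\log Z&=-\mathbb E_\pi s=K^{-1}\mathbb E_\pi G,\\
T^2\nabla^2\log Z&=\operatorname{Cov}_\pi(s)-T\operatorname{diag}(\mathbb E_\pi\psi'')\\
&=-K^{-1}\operatorname{Cov}_\pi(G,s)\\
&=K^{-1}\operatorname{Cov}_\pi(G)K^{-1}-TK^{-1}.
\end{aligned}
$$

Derivatives of a periodic function average to zero. Therefore

$$
\begin{gathered}
\mathbb E_\pi G=-K\,\mathbb E_\pi s,\qquad\mathbb E_{\theta_i}\mathbb E_\pi s_i=0,\qquad\mathbb E_\theta\operatorname{Cov}_\pi(G)=TK,\\
\mathbb E_\theta\operatorname{Cov}_\pi(G,s)=0,\qquad\mathbb E_\theta\operatorname{Cov}_\pi(s)\ \text{is diagonal}.
\end{gathered} \tag{E.1}
$$

These statements do not involve $\psi''$. They pass to the Lipschitz function $\psi$ by mollification and dominated convergence.

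Now expand $q-w^*=(K-I)w^*+G+s$ using (E.1), and subtract the full-precision risk $\frac12\|(I-K)w^*\|_H^2+\frac T2\operatorname{tr}(HK)$. This gives the stated identity.

**Step 2: removing one coordinate.** Let $\pi_i$ be the measure with the $i$-th copy of $\psi$ deleted. It does not depend on $\theta_i$, and it satisfies (E.1) with $s_i$ replaced by $0$.

The density $\mathrm d\pi/\mathrm d\pi_i$ lies in $[1/\omega,\omega]$, where $\omega=e^{\Delta^2/(8T)}$. Variances under the two measures thus agree up to a factor $\omega$. Let $G,G'$ be independent draws from $\pi_i$. Averaging over $\theta_i$ with (3.1) gives

$$
\mathbb E_\theta\operatorname{Var}_\pi(s_i)\asymp\mathbb E_\theta\operatorname{Var}_{\pi_i}\big(\psi'(\theta_i+G_i)\big)=\tfrac12\,\mathbb E\,\nu(G_i-G'_i).
$$

By (E.1), $\mathbb E(G_i-G_i')^2=2TK_{ii}$. The right side is therefore at most $\Delta\min\{\Delta,\sqrt{TK_{ii}}\}$.

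**Step 3: the lower bound.** Let $\Upsilon=G_i+\sum_{j\ne i}K_{ij}s_j$. Integrating by parts along the $i$-th column of $K$ gives, for bounded Lipschitz $f$,

$$
TK_{ii}\,\mathbb E_{\pi_i}f'(G_i)=\mathbb E_{\pi_i}\big[f(G_i)\Upsilon\big].
$$

In particular, $\mathbb E_{\pi_i}\Upsilon=0$. Using (E.1), $|s_j|\le\Delta/2$ and $K^2\preceq K$, we get $\mathbb E\Upsilon^2\le(T+\Delta^2/4)K_{ii}$.

For $\varepsilon<\Delta/2$, let $f$ be the periodic function with $f(0)=0$ and

$$
f'=\mathbf 1\{\operatorname{dist}(\cdot,\Delta\mathbb Z)\le\varepsilon\}-2\varepsilon/\Delta .
$$

Then $|f|\le\varepsilon$. Applying the identity above to $f(\cdot-G'_i)$ gives

$$
\mathbb P\big(\operatorname{dist}(G_i-G'_i,\Delta\mathbb Z)\le\varepsilon\big)\le\frac{2\varepsilon}\Delta+\varepsilon\sqrt{\frac{1+\Delta^2/(4T)}{TK_{ii}}}.
$$

This is at most $1/2$ for some $\varepsilon\asymp\min\{\Delta,\sqrt{TK_{ii}}\}$. Since $\nu\ge\frac\Delta2\operatorname{dist}(\cdot,\Delta\mathbb Z)$, we obtain $\mathbb E\,\nu(G_i-G'_i)\ge\Delta\varepsilon/4$. The first term of the identity is thus of order $\mathcal G$.

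**Step 4: the mean error.** We have $H(I-K)^2\preceq\mu K$. By (E.1), and because $\pi_i$ does not depend on $\theta_i$,

$$
\mathbb E_\theta\|(I-K)\mathbb E_\pi s\|_H^2\le-\mu\sum_i\mathbb E_\theta\big[\mathbb E_\pi s_i\,\mathbb E_\pi G_i\big]=-\mu\sum_i\mathbb E_\theta\big[\mathbb E_\pi s_i\,(\mathbb E_\pi G_i-\mathbb E_{\pi_i}G_i)\big].
$$

The function $e^{-\psi/T}$ is at least $1$ and has Lipschitz constant at most $\omega\Delta/(2T)$. Hence

$$
|\mathbb E_\pi G_i-\mathbb E_{\pi_i}G_i|\le\big|\operatorname{Cov}_{\pi_i}\big(G_i,e^{-\psi(\theta_i+G_i)/T}\big)\big|\le\frac{\omega\Delta}{2T}\operatorname{Var}_{\pi_i}(G_i).
$$

Averaging over $\theta$ bounds the mean error by $\frac14\omega\Delta^2\mu\operatorname{tr}K$. ∎

### E.2 Proof for Corollary 4.4

Every entry of $O$ has square $1/d$. Hence $H_{ii}=1/d$ and $K_{ii}=\operatorname{tr}K/d\asymp\min\{1,N^\alpha/d\}$. It follows that

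$$
\mathcal G\asymp\min\{1,N^{\alpha/2}d^{-1/2}\},\qquad\mu\operatorname{tr}K\lesssim N^{\alpha-1}.
$$

Since $H(I-K)=\mu K$, the full-precision stationary risk is

$$
\tfrac12\operatorname{tr}\big(H(I-K)^2\big)+\tfrac T2\operatorname{tr}(HK)=\tfrac T2+O(\mu\operatorname{tr}K).
$$

If $N\ge Cd^{a/(2a-1)}$, then $N^{\alpha-1}/\mathcal G$ can be made arbitrarily small by taking $C$ large. Theorem 4.2 now gives all the claims. ∎
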